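# A Group-Delay Criterion for the Analytical Volume of the Controllable Region of Large Stable Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's analytical expression for the volume of the controllable region of a linear discrete-time (LDT) system requires real eigenvalues of one sign. We determine when it remains asymptotically correct for complex eigenvalues. The systems are real, controllable and single-input, with dimension $n$ and spectral radius at most a fixed $\rho<1$. The answer depends on the normalized group delay $D$ of the associated all-pass filter. If $D'(\theta)\le-\kappa\sin\theta$ on $[0,\pi]$ for a fixed $\kappa>0$, the error at every horizon is at most $Ce^{-cn}$ times the infinite-time volume. Along a sequence with convergent group delays, the expression gives the asymptotically correct infinite-time volume radius if and only if the limit is nonincreasing on $[0,\pi]$. Under the derivative condition we also prove that all but an exponentially small fraction of the states have a time-optimal input with at most $n-1$ switches, and that the minimum time of a uniformly random state has GOE Tracy–Widom fluctuations.

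**Keywords:** volume computation, controllable region, zonotope, complex eigenvalues, group delay, time-optimal control

## 1. Introduction

The controllability test of Kalman, Ho and Narendra [11] tells whether a linear system can be steered. It does not tell how many states can be reached with bounded inputs, or how soon. The volume of the controllable region measures both. For single-input LDT systems, Zhao has

1. computed the infinite-time volume for eigenvalues in $(0,1)$ and split it into factors describing the control capability [18, 19];
2. found an analytical expression for the finite-time volume when the eigenvalues are real and of one sign [21];
3. computed the volume of the Gramian ellipsoid, where complex eigenvalues cause no difficulty [20].

The volume of the region is a sum of absolute values of determinants. The first two results rest on all these determinants having the same sign, which fails in general for complex eigenvalues. In continuous time, there is a closed formula for integrators [8] and an integral representation for more general systems [9]. Feldbaum's bound of $n-1$ switches for time-optimal inputs [5] also requires a real spectrum. With oscillatory modes, the number of switches can grow linearly with the horizon [4].

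In this paper we show that, in high dimension, the relevant condition is monotonicity of the group delay. Let the spectral radius be at most $\rho<1$. Under a quantitative monotonicity condition, Zhao's expression is correct up to an exponentially small fraction of the infinite-time volume, even if no eigenvalue is real (Theorem 2). If the limiting group delay increases anywhere on $[0,\pi]$, the infinite-time expression is too small by an exponential factor (Theorem 4). The method behind this converse also gives a sharp lower bound in every dimension (Theorem 3). Under the condition of Theorem 2, we then obtain Feldbaum's bound for typical states and the limit law of the minimum time (Theorems 5 and 6).

The main step is to prove that Schur polynomials at these complex eigenvalues are positive for all partitions near the limit shape. The closest result we know is Novak's work on the Harish-Chandra–Itzykson–Zuber integral at small complex arguments [13]. Here the eigenvalues need not be small or nearly real.

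## 2. Definitions and Some Results on the Volume Computation

### 2.1. The controllable region and its volume

Consider
$$x_{k+1}=Ax_k+bu_k,\qquad x_k\in\mathbb R^n,\quad |u_k|\le1.$$
Throughout, a *system* is a real controllable pair $(A,b)$ whose eigenvalues $\lambda_1,\dots,\lambda_n$ lie in the open unit disc. Repeated eigenvalues are allowed.

**Definition 1.** For $n\le N\le\infty$, the $N$-step controllable (reachable) region is
$$R_N=\Big\{\sum_{0\le k<N}A^kb\,u_k:\ |u_k|\le1\Big\}.$$

For a set $T=\{k_1<\dots<k_n\}$ of nonnegative integers, put
$$s(T)=\frac{\det[A^{k_1}b,\dots,A^{k_n}b]}{\det[b,Ab,\dots,A^{n-1}b]}.$$
This real number is a Schur polynomial in the eigenvalues. The zonotope volume formula [15] gives $\operatorname{vol}R_n=2^n|\det[b,\dots,A^{n-1}b]|$ and
$$V_N:=\frac{\operatorname{vol}R_N}{\operatorname{vol}R_n}=\sum_{T\subset[0,N)}|s(T)|.\tag{1}$$

### 2.2. The analytical expression

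Let $Z_N=\sum_{T\subset[0,N)}s(T)$. Then $V_N\ge Z_N$, with equality for nonnegative eigenvalues.

**Theorem 1** (Zhao [21]). For $S\subset\{1,\dots,n\}$ let
$$\Phi_S=\prod_{i<j;\ i,j\in S}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\ \prod_{i\in S}\frac1{1-\lambda_i}.$$
Then
$$Z_N\prod_{i<j}(\lambda_j-\lambda_i)=\sum_S(-1)^{(n+1)|S|-\sum_{i\in S}i}\,\Phi_S\Phi_{S^c}\prod_{i\in S}\lambda_i^N.\tag{2}$$

This is an identity of rational functions, so it determines the signed sum $Z_N$ for complex eigenvalues too. It is a form of Macdonald's identity [12, I.5, Example 16]. The Littlewood and Cauchy identities [12] give
$$Z_\infty=\prod_i\frac1{1-\lambda_i}\prod_{i<j}\frac1{1-\lambda_i\lambda_j}>0,\qquad G:=\sum_Ts(T)^2=Z_\infty^2\prod_i\frac{1-\lambda_i}{1+\lambda_i}.\tag{3}$$

### 2.3. The group delay

The all-pass filter of the system is
$$B(z)=\prod_i\frac{z-\lambda_i}{1-\lambda_iz}=\sum_{k\ge0}\beta_kz^k.$$
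Write $B(e^{i\theta})=e^{in\Theta(\theta)}$ with $\Theta(0)=0$. The normalized group delay is
$$D(\theta)=\Theta'(\theta)=\frac1n\sum_i\frac{1-|\lambda_i|^2}{|e^{i\theta}-\lambda_i|^2}=1+\frac2n\sum_{r\ge1}\operatorname{tr}(A^r)\cos r\theta.\tag{4}$$
If all $|\lambda_i|\le\rho$, then $D$ is holomorphic for $|\operatorname{Im}\theta|<\log(1/\rho)$. It has the form $D(\theta)=d(\cos\theta)$ with $d$ holomorphic.

**Definition 2.** For $0<\rho<1$ and $\kappa>0$, the class $\mathcal S(\rho,\kappa)$ consists of the systems of any dimension with spectral radius at most $\rho$ and
$$D'(\theta)\le-\kappa\sin\theta\qquad(0\le\theta\le\pi).\tag{5}$$

Condition (5) says that $d'\ge\kappa$ on $[-1,1]$. It concerns only an average over the spectrum, so a small fixed fraction of the eigenvalues may lie anywhere in $|\lambda|\le\rho$. It also admits spectra with no real point. For example, $0.1e^{\pm i\pi/4}$, each with multiplicity $n/2$, gives $d'\ge2\big(0.1\cos\frac\pi4-\sum_{r\ge2}r^2\,0.1^r\big)>0.03$.

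**Definition 3.** A sequence of systems is *convergent* if $n\to\infty$, the spectral radii are at most some $\rho<1$, and the group delays $D_n$ converge uniformly.

By Montel's theorem, the convergence holds locally uniformly in the strip, and every sequence with $n\to\infty$ and a common $\rho$ has a convergent subsequence. For a convergent sequence, $D,d,\Theta$ denote the limits. With $d\mu=d\theta/2\pi$ on $[-\pi,\pi]$, put
$$t_-=\min D>0,\quad t_+=\max D,\quad E_t=\{D>t\},\quad p(t)=\mu(E_t).$$
Then $p$ is a probability density on $[0,\infty)$.

### 2.4. The space of output sequences

We identify a sequence with its generating function and use standard facts on model spaces [7]. The sequences $(c^{\mathsf T}A^kb)_{k\ge0}$, $c\in\mathbb C^n$, form the space
$$\mathcal K=H^2\ominus BH^2=\Big\{q(z)\big/\prod_i(1-\lambda_iz):\ \deg q<n\Big\}.$$
Let $Q$ be a real $n\times\infty$ matrix whose rows are an orthonormal basis of $\mathcal K$. We orient it so that its minors are $\psi(T)=s(T)/\sqrt G$. The orthogonal projection $K=Q^{\mathsf T}Q$ has entries
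$$K(j,l)=\sum_{i\ge1}\beta_{j+i}\beta_{l+i}.\tag{6}$$

Let $\mathcal K^+=\mathcal K\oplus\mathbb CB$. For $F\in\mathcal K^+$, the quotient $F/B$ is holomorphic on $|z|\ge1$, including $\infty$. It vanishes at $\infty$ exactly when $F\in\mathcal K$. Moreover,
$$|F(z)/B(z)|^2\le\|F\|_2^2\,\min\{(1-|z|^{-2})^{-1},\ 1+n\max D\},\qquad|z|\ge1.\tag{7}$$
The first bound is the Cauchy–Schwarz inequality. The second follows from the maximum principle, because the reproducing kernel of $\mathcal K^+$ has diagonal $1+nD$ on the circle.

## 3. Some Key Lemmas

### 3.1. The sets that carry the volume

In this subsection the sequence is convergent and $D$ is nonconstant. The first lemma is a form of the familiar bulk limit for Schur measures [14].

**Lemma 1.**

(1) For each $\varepsilon>0$ there is $c>0$ such that, for large $n$,
$$\sum_{k\le n(t_--\varepsilon)}(1-K(k,k))^{1/2}+\sum_{k\ge n(t_++\varepsilon)}K(k,k)^{1/2}\le e^{-cn}.$$

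(2) If $j/n\to t>0$ and $r$ is fixed, then $K(j,j+r)\to\int_{E_t}e^{ir\theta}d\mu$.

(3) $\lim_{\ell\to\infty}\limsup_n n^{-1}\sum_{|j-l|>\ell}K(j,l)^2=0$.

Call an $n$-element set $T$ *$\varepsilon$-typical* if it contains all integers in $[0,n(t_--\varepsilon)]$, lies in $[0,n(t_++\varepsilon)]$, and satisfies
$$\Big|\#(T\cap[0,nt])-n\int_0^tp\Big|\le\varepsilon n\qquad(t\ge0).$$

**Lemma 2.** For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, the sets that are not $\varepsilon$-typical contribute at most $e^{-cn}V_\infty$ to the sum $V_\infty$.

**Proof of Lemma 1.** (1) For small real $y$ we have $|B(e^{y+i\theta})|=\exp n(yD_n(\theta)+O(y^2))$. For a small fixed $y>0$, Cauchy's estimate therefore gives
$$|\beta_k|\le e^{y(n(t_++\varepsilon/2)-k)},\qquad|\beta_k|\le e^{y(k-n(t_--\varepsilon/2))}.$$
Now use (6) and $\sum\beta_k^2=1$.

(2) The measure $\sum_k\beta_k\beta_{k+r}\delta_{k/n}$ has Fourier transform
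$$\int B(e^{i(\theta+\alpha/n)})\overline{B(e^{i\theta})}e^{ir\theta}d\mu\ \longrightarrow\ \int e^{i\alpha D(\theta)}e^{ir\theta}d\mu.$$
For $r=0$ these probability measures converge to the law of $D$, which has no atoms because $D$ is analytic and nonconstant. For general $r$, the bound $2|\beta_k\beta_{k+r}|\le\beta_k^2+\beta_{k+r}^2$ excludes escape or concentration of mass. Hence the mass of $(j/n,\infty)$, which is $K(j,j+r)$, has the stated limit.

(3) The sum of all $K(j,l)^2$ is $n$. By (1) and (2), the part with $|j-l|\le\ell$, divided by $n$, tends to
$$\int_0^\infty\sum_{|r|\le\ell}\Big|\int_{E_t}e^{ir\theta}d\mu\Big|^2dt.$$
By Parseval's identity, this increases to $\int p=1$ as $\ell\to\infty$. ∎

**Proof of Lemma 2.** Let $\mathbb P(T)=|\psi(T)|/\|\psi\|_1$, and let $Q_S$ denote the columns of $Q$ indexed by $S$.

(1) For $|S|=n-1$, the vector $k\mapsto\det[Q_S,Q_k]$ lies in the range of $K$. Its $k$th entry is therefore at most $K(k,k)^{1/2}$ times its $\ell^1$ norm. Summing over $S$ gives
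$$\mathbb P(k\in T)\le nK(k,k)^{1/2}.$$

(2) Let $M=\lfloor n(t_++\varepsilon)\rfloor+1$. For $T'\subset[0,M)$ with $|T'|=n+1$, Cramer's rule gives a vector in $\ker K$ with entries $\pm\psi(T'\setminus j)$, $j\in T'$. Its $k$th entry is at most $(1-K(k,k))^{1/2}$ times its $\ell^1$ norm. Summing over $T'\ni k$ gives
$$\mathbb P(k\notin T,\ T\subset[0,M))\le M(1-K(k,k))^{1/2}.$$
By Lemma 1(1), the first two conditions of typicality fail with exponentially small probability.

(3) Consider now the probabilities $\psi(T)^2$. By the Cauchy–Binet formula, $\#(T\cap[0,nt])$ has generating function $\det(I+(z-1)K|_{[0,nt]})$. It is thus distributed as a sum of independent Bernoulli variables. By Lemma 1, its mean is $n\int_0^tp+o(n)$ and its variance is
$$v=\sum_{j\le nt<l}K(j,l)^2=o(n).$$
Bennett's inequality [3] bounds the probability of a deviation $x$ from the mean by $2(ev/x)^x$. Apply this on a finite grid of values of $t$ with mesh $\varepsilon/4$. The sets $T\subset[0,M)$ violating the third condition then satisfy $\sum\psi(T)^2\le e^{-n\omega_n}$ with $\omega_n\to\infty$. By Cauchy–Schwarz, they satisfy $\sum|\psi(T)|\le2^{M/2}e^{-n\omega_n/2}$. Since $\|\psi\|_1\ge1$, the lemma follows. ∎

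### 3.2. Output sequences at complex times

In this subsection the sequence is convergent and its limit satisfies (5). Put $J=[t_-,t_+]=[D(\pi),D(0)]$ and write $\zeta=\theta-iy$.

The function $\operatorname{Re}D'(\zeta)$ vanishes at $\theta=0,\pi$, so its quotient by $\sin\theta$ is continuous. We can therefore fix $\eta>0$ such that $d$ is univalent on the ellipse $\{\cos\zeta:|y|<2\eta\}$ and
$$\operatorname{Re}D'(\zeta)\le-\tfrac\kappa2\sin\theta,\qquad\operatorname{Im}D(\zeta)\ge\tfrac\kappa2y\sin\theta\qquad(0\le\theta\le\pi,\ 0\le y\le\eta).\tag{8}$$
The second inequality follows by integrating the first.

For $F\in\mathcal K^+$, define the entire function
$$f(t)=\frac1{2\pi}\int_{-\pi-i\eta}^{\pi-i\eta}F(e^{i\zeta})e^{-int\zeta}d\zeta.\tag{9}$$
Then $f(k/n)$ is the $k$th Taylor coefficient of $F$. If these coefficients are real, $f$ is real on $\mathbb R$.

For a small $\eta_0\in(0,\eta)$, the set $U=\{D(\zeta):|y|<\eta_0\}$ is a neighbourhood of $J$ in the right half-plane. For $t\in U$, let $a(t)$ solve $D(a)=t$ with $|\theta|\le\pi$ and $0\le y<\eta_0$. Put
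$$w(t)=i\big(\Theta(a(t))-t\,a(t)\big),\qquad h(t)=\operatorname{Re}w(t).$$
Where there are two such solutions, they give the same value of $h$. The function $h$ is continuous, symmetric under conjugation, zero on $J$, and harmonic off the real axis. Since $w'=-ia$, its upward normal derivative on the real axis is $\operatorname{Re}a(t+i0)=\pi p(t)$. Thus, as a measure on $U\cap\mathbb R$,
$$\Delta h=2\pi p(t)\,dt.\tag{10}$$

A *test sequence* consists of functions $F_n\in\mathcal K^+$ with $\|F_n\|_2\le2$ whose first $m_n$ Taylor coefficients vanish, where $m_n/n\to t_-$.

Fix $a_0=\theta_0-iy_0$ with $-\pi<\theta_0\le\pi$ and $0<y_0<\eta_0$, and let $t_0=D(a_0)$. Near $t_0$, continue $a$ and $w$ holomorphically from $a(t_0)=a_0$, and put
$$\tilde f_n(t)=\begin{cases}f_n(t),&\theta_0\ne\pi,\\ f_n(t)/(1-e^{2\pi int}),&\theta_0=\pi.\end{cases}$$
In the second case $t_0<t_-$, so $\tilde f_n$ is holomorphic near $t_0$ for large $n$. We have $\operatorname{Re}w=h$ in the first case and $\operatorname{Re}w=h-2\pi\max(0,-\operatorname{Im}t)$ in the second.

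**Lemma 3.** If $\eta_0$ is small enough, the following statements hold for every test sequence and every such $a_0$. The segments are suitably oriented.

(1) Let $\sigma$ be a sufficiently short segment centred at $a_0$, in the direction of steepest descent of $\operatorname{Re}i(\Theta(\zeta)-t_0\zeta)$. For some $c>0$, uniformly for $t$ near $t_0$,
$$\tilde f_n(t)=\frac1{2\pi}\int_\sigma F_n(e^{i\zeta})e^{-int\zeta}d\zeta+O\big(e^{n(h(t_0)-c)}\big).$$

(2) Let $\sigma'$ be a sufficiently short segment centred at $t_0$, in the direction of steepest descent of $\operatorname{Re}(w(t)+ita_0)$. For some $c>0$, uniformly for $\xi$ near $a_0$,
$$F_n(e^{i\xi})=n\int_{\sigma'}\tilde f_n(t)e^{int\xi}dt+O\big(e^{n(\operatorname{Re}i\Theta(a_0)-c)}\big).$$

Part (2) is an instance of Fourier inversion along complex contours, as in Sjöstrand [16].

Now take $0<y_1<y_2<\eta_0$ and let $\Omega=\{|z|>e^{y_1}\}\cup\{\infty\}$. The curve $\theta\mapsto D(\theta-iy_2)$ winds once counterclockwise around $J$. Let $t_*=D(\pi-iy_2)$ and $j_n=\lfloor nt_*\rfloor$. Modify the curve in a small fixed disc about $t_*$, so that it crosses the real axis there along a vertical segment of fixed length with midpoint $(j_n+\frac12)/n$. Call the result $\Gamma_n$.

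**Lemma 4.** Let $F_n$ be a test sequence such that $F_n/B$ has no zero in $\Omega$ and $n^{-1}\log|F_n/B|\to0$ locally uniformly there. Then, for large $n$:

(1) If $y_1<y_0<\eta_0$, then $\tilde f_n$ has no zero in a fixed disc about $t_0$, and $n^{-1}\log|\tilde f_n|\to\operatorname{Re}w$ uniformly there.

(2) The function $f_n$ has exactly $n-j_n-1$ zeros inside $\Gamma_n$.

We use the saddle-point formula in the following standard form. Let $g_n\to g$ uniformly near $a$, with all functions holomorphic and $g'(a)=0\ne g''(a)$. For a short steepest-descent segment $\sigma$ centred at $a$, uniformly for small $|x|$,
$$\Big(\int_\sigma e^{n(g_n(\zeta)-x\zeta)}d\zeta\Big)^2=\frac{-2\pi}{ng_n''(a_n)}e^{2n(g_n(a_n)-xa_n)}(1+o(1)),\qquad g_n'(a_n)=x.\tag{11}$$
Zero-free holomorphic functions $G_n$ with $n^{-1}\log|G_n|\to\operatorname{Re}g$ uniformly have the form $e^{ng_n}$, up to constants of modulus one, so (11) applies to them.

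**Proof of Lemma 3.** (1) Put $H(\zeta)=\operatorname{Re}i(\Theta(\zeta)-t_0\zeta)$. Then
$$H_\theta=\operatorname{Im}(t_0-D),\qquad H_y=\operatorname{Re}(D-t_0),\qquad H(-\bar\zeta)=H(\zeta)-2\theta\operatorname{Im}t_0.\tag{12}$$
By (7), the integrand of (9) at $t=t_0$ is at most $e^{n(H+o(1))}$ for $0\le y\le\eta$. When $\theta_0\neq\pi$, it therefore suffices to find a path in this strip, with the endpoints of (9), that crosses $a_0$ by steepest descent and has $H<H(a_0)=h(t_0)$ elsewhere. The resulting bounds persist for $t$ near $t_0$.

We first fix $\eta_0$. We have $D(-i\eta)>t_+$, and for $t_0\in J$,
$$H(\pi-i\eta)=\int_0^\eta\big(d(-\cosh y)-t_0\big)dy<0.$$
Using also (8), we can choose $\delta>0$ and then $\eta_0$ so that, for every $t_0\in U$, the following hold on the line $y=\eta$:
$$\operatorname{Re}D>\operatorname{Re}t_0\ \text{ on }[0,\delta],\qquad H_\theta<0\ \text{ on }[\delta,\pi-\delta],\qquad H<h(t_0)\ \text{ on }[\pi-\delta,\pi].\tag{13}$$

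*Case 1: $\operatorname{Im}t_0>0$.* The point $a_0$ is interior to the rectangle $0\le\theta\le\pi$, $0\le y\le\eta$, and is the only critical point there. Inside the rectangle, $H_{\theta y}=\operatorname{Re}D'<0$.

Along the descent flow, the velocity $v=-\nabla H$ satisfies $\dot v=-(\operatorname{Hess}H)v$. This matrix has positive off-diagonal entries. Hence the positive and negative quadrants are invariant for $v$, and the unstable eigenvector at $a_0$ has entries of equal sign. It follows that $\theta$ and $y$ both increase along one descending branch and both decrease along the other. Both branches reach the boundary of the rectangle.

On the first branch, $\operatorname{Im}D\ge\operatorname{Im}t_0>0$ and $\operatorname{Re}D\le\operatorname{Re}t_0$. So it ends on $y=\eta$, at some $\theta>\delta$. Continue along this line to $\pi-i\eta$. By (13), $H<h(t_0)$ on the added piece.

The second branch ends on $\theta=0$ or on $y=0$. In the latter case, continue along the real axis to $0$, which decreases $H=\theta\operatorname{Im}t_0$.

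We now have a path from the imaginary axis to $\pi-i\eta$. Add its image under $\zeta\mapsto-\bar\zeta$. By (12), $H<h(t_0)$ on the image, so this is the required path. The case $\operatorname{Im}t_0<0$ follows by reflection.

*Case 2: $t_0>t_+$.* Here $a_0=-iy_0$. Go horizontally to $\pi-iy_0$ and then vertically to $\pi-i\eta$. By (8) and (12), $H$ strictly decreases. Add the mirror image.

*Case 3: $t_0<t_-$.* Here $a_0=\pi-iy_0$. Periodicity of $F_n(e^{i\zeta})$ gives
$$2\pi f_n(t)=\Big[(1-e^{2\pi int})\int_\pi^{\pi-i\eta}+\int_{-\pi}^{\pi}\Big]F_n(e^{i\zeta})e^{-int\zeta}d\zeta.$$
On the vertical segment, $H$ has a unique, nondegenerate maximum at $a_0$, and $h(t_0)>0$. The integral over $[-\pi,\pi]$ is $O(e^{\pi n|\operatorname{Im}t|})$ and vanishes at all points $k/n$ near $t_0$.

Divide this last integral by $1-e^{2\pi int}$. Apply the maximum principle on a rectangle about $t_0$ with sides on $\operatorname{Im}t=\pm r$ and $n\operatorname{Re}t\in\mathbb Z+\frac12$. The quotient is $O(e^{\pi nr})$, which is an allowed error when $\pi r<h(t_0)$. This proves (1).

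(2) Let $\nu^2=i/D'(a_0)$, so that $w''(t_0)=-\nu^2$. Parametrize $\sigma$ by $\zeta=a_0+\nu x$, $-r\le x\le r$. Let $\sigma'$ run from $t_1=t_0-r'/\nu$ to $t_2=t_0+r'/\nu$. For fixed small $r$ and sufficiently small $r'<r$, the error in (1) contributes an allowed error to (2). The main term contributes
$$\frac1{2\pi i}\int_\sigma F_n(e^{i\zeta})\,\frac{e^{int_1(\xi-\zeta)}-e^{int_2(\xi-\zeta)}}{\zeta-\xi}\,d\zeta.$$
Deform $\sigma$ to the polygon with vertices $x=-r,\,-r-ir',\,r-ir',\,r$. Then move the $t_1$ term to the conjugate polygon. This produces the residue $F_n(e^{i\xi})$.

At $\xi=a_0$, the exponents of the two remaining integrals, relative to $i\Theta(a_0)$, are $-x^2/2\pm ir'x+O(|x|^3)$. On the respective polygons, their real parts are at most $-|x|^2/2+O(|x|^3)\le-r'^2/4$. Both integrals are therefore allowed errors, also for $\xi$ near $a_0$. ∎

**Proof of Lemma 4.** For $y_1<y<\eta$, write $F_n(e^{i\zeta})=e^{in\tilde\Theta_n(\zeta)}$. Then $\tilde\Theta_n'\to D$. Since $F_n/B$ has winding number zero, $\tilde\Theta_n(\zeta+2\pi)=\tilde\Theta_n(\zeta)+2\pi$. Lemma 3(1) and (11) give
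$$\tilde f_n(t)^2=\frac{i\,e^{2nw_n(t)}}{2\pi nD'(a(t))}(1+o(1)),\qquad w_n(t)=i(\tilde\Theta_n(a_n)-ta_n),\quad\tilde\Theta_n'(a_n)=t.\tag{14}$$
This proves (1).

Traverse $\Gamma_n$ starting from $(j_n+\frac12)/n$, and let $a$ and $a_n$ vary continuously. Both increase by $2\pi$. Replacing $a_n$ by $a_n-2\pi$ multiplies $e^{nw_n}$ by $e^{2\pi int}$. Hence, on both halves of the vertical segment, $f_n^2$ equals the right side of (14) times the positive number $(1+e^{-2\pi n|\operatorname{Im}t|})^2$. On the rest of $\Gamma_n$, (14) holds for $f_n$ itself.

Along $\Gamma_n$, the quantity $n\operatorname{Im}w_n$ increases by $2\pi(n-j_n-\frac12)$. The argument of $D'(a)=-d'(\cos a)\sin a$ increases by $2\pi$. Thus $\arg f_n^2$ increases by $4\pi(n-j_n-1)+o(1)$, and the argument principle gives (2). ∎

### 3.3. A determinant inequality

**Lemma 5.** Let $P$ be a real $n\times N$ matrix. Let $L$ be a real lower triangular $N\times N$ matrix with unit diagonal and $L+L^{\mathsf T}\succeq0$. Then
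$$0\le\det(PLP^{\mathsf T})\le\Big(\sum_{|T|=n}|\det P_T|\Big)^2.$$
The same holds for $N=\infty$ if $L$ is bounded and the rows of $P$ are in $\ell^2$.

**Proof of Lemma 5.** A real matrix with positive semidefinite symmetric part has nonnegative determinant. This gives the first inequality.

For the second, use induction on $N$, the cases $N=0$ and $n=0$ being trivial. A zero last column can be deleted. Otherwise, since both sides scale alike under row operations, we may take the last column to be $e_1$.

Let $P'$ be $P$ without its last column, and let $P''$ be $P'$ without its first row. Let $L'$ be $L$ without its last row and column. Replace the last column of $P$ by $xe_1$. Only the first row of $PLP^{\mathsf T}$ depends on $x$, so its determinant is $\alpha_0+\alpha_1x+\alpha_2x^2$, where
$$\alpha_0=\det(P'L'P'^{\mathsf T}),\qquad\alpha_2=\det(P''L'P''^{\mathsf T}).$$
This polynomial is nonnegative on $\mathbb R$. Its value at $1$ is therefore at most $(\sqrt{\alpha_0}+\sqrt{\alpha_2})^2$. Up to sign, the minors $\det P_T$ are the $n$-minors of $P'$ together with the $(n-1)$-minors of $P''$. This completes the induction. The infinite case follows by truncation. ∎

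## 4. The Analytical Volume Computation for Complex Eigenvalues

**Theorem 2.** For $0<\rho<1$ and $\kappa>0$, there are $C,c>0$ such that every $n$-dimensional system in $\mathcal S(\rho,\kappa)$ satisfies
$$0\le V_N-Z_N\le Ce^{-cn}Z_\infty\qquad(n\le N\le\infty),$$
where $Z_N$ is given by (2) and (3). In particular,
$$\operatorname{vol}R_\infty=\frac{2^n|\det[b,Ab,\dots,A^{n-1}b]|}{\prod_i(1-\lambda_i)\prod_{i<j}(1-\lambda_i\lambda_j)}\,\big(1+O(e^{-cn})\big).$$

By Lemma 2, it is enough to show that $s(T)>0$ for typical $T$. Now $s(T)=0$ means that some nonzero $F\in\mathcal K^+$ has zero coefficients on $T$ while $F/B$ vanishes at $\infty$. We move the prescribed zeros continuously and show that no zero of $F/B$ can enter $\Omega$. The reason is the count in Lemma 4: the prescribed zeros already exhaust the zeros of $f$ inside $\Gamma_n$.

**Proof of Theorem 2.** In steps (1)–(5), we fix a convergent sequence whose limit satisfies (5).

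Call a sequence of $n$-point multisets $X_n\subset\mathbb C$ *admissible* if:

- $X_n$ contains $0,1/n,\dots,(m_n-1)/n$, where $m_n/n\to t_-$;
- the remaining points are within distance $o(1)$ of $J$;
- $n^{-1}\sum_{x\in X_n}\delta_x\to p(t)\,dt$ weakly.

Vanishing on $X_n$ is understood with multiplicities. We may decrease $m_n$ by $o(n)$ without affecting admissibility. All statements below also apply to subsequences.

Given two admissible sequences with the same $m_n$, pair their remaining points in order of real part. Since $p>0$ inside $J$, paired points are within $o(1)$ of each other, uniformly. Hence linear interpolation between the two sequences, with any parameters $r_n\in[0,1]$, gives an admissible sequence.

**(1)** *If $F_n\in\mathcal K^+$, $\|F_n\|_2=1$, and $f_n$ vanishes on an admissible $X_n$, then $v_n=n^{-1}\log|f_n|\to h$ in $L^1_{\rm loc}(U)$.*

The $v_n$ are subharmonic and, by (7), locally uniformly bounded above. By Lemma 3(1), $\limsup v_n\le h$ off the real axis.

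The coefficients of $F_n$ below $m_n$ vanish. Those beyond $n(t_++\varepsilon)$ have exponentially small sum, by (7) and Cauchy's estimate. Since $\|F_n\|_2=1$, there are real points $x_n$ with $\operatorname{dist}(x_n,J)\to0$ and $v_n(x_n)\to0$.

We use the compactness theorem for subharmonic functions [10, Theorem 4.1.9]. A sequence that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$. In the latter case, $v(x)\ge\limsup v_n(x_n)$ whenever $x_n\to x$.

Every subsequence therefore has a further subsequence whose limit $v$ satisfies $v\le h$, and $v(x)\ge0=h(x)$ at some $x\in J$. The prescribed zeros and (10) give
$$\Delta v\ge2\pi p(t)\,dt=\Delta h.$$
So $v-h$ is subharmonic and attains its maximum $0$ inside $U$. Hence $v=h$.

**(2)** *If, in addition, $F_n/B$ has no zero in $\Omega$, then for large $n$ it has no zero on $\partial\Omega$.*

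The functions $n^{-1}\log|F_n/B|$ are harmonic in $\Omega$ and at most $o(1)$. They tend to $0$ locally uniformly. Otherwise, by Harnack's inequality, along a subsequence they would be bounded above by a negative constant on each compact set. Lemma 3(1) would then give $v_n\le h-c$ on a disc, contradicting step (1).

Lemma 4 now shows that $f_n$ has exactly $n-j_n-1$ zeros inside $\Gamma_n$. This is also the number of points of $X_n$ inside $\Gamma_n$. So $f_n$ has no other zeros there.

Take $a_0$ with $y_0=y_1$. For large $n$, $\tilde f_n$ has no zero in a fixed disc about $t_0$. When $\theta_0=\pi$, this uses that the simple zeros $k/n$ have been divided out. By step (1), the harmonic functions $n^{-1}\log|\tilde f_n|$ converge to $\operatorname{Re}w$ in $L^1$, hence locally uniformly.

Apply (11) to the integral in Lemma 3(2). For $\xi$ close enough to $a_0$, the main term exceeds the error exponentially. Thus $F_n(e^{i\xi})\ne0$ on a fixed disc about $a_0$. Finitely many of these discs cover $\partial\Omega$.

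**(3)** *Given $m_n$ with $m_n/n\to t_-$, we can decrease it by $o(n)$ so that the following holds. There are an admissible $X_n^0$ with this $m_n$, and $F_n^0\in\mathcal K^+$, such that $f_n^0$ vanishes on $X_n^0$ and $F_n^0/B$ has no zero in $\Omega$ for large $n$.*

By Lemma 1(1), we can arrange that $\sum_{k<m_n}(1-K(k,k))\to0$. Let $\Pi$ project onto the first $m_n$ coordinates. Then $\|\Pi-\Pi K\Pi\|\to0$, and $\|\Pi B\|_2\to0$ by (6). Put
$$F_n^0=B-K(\Pi K\Pi)^{-1}\Pi B,$$
with the inverse taken on the range of $\Pi$. Then $\Pi F_n^0=0$ and $\|F_n^0-B\|_2\to0$. By (7), $F_n^0/B\to1$ uniformly on $|z|\ge e^y$ for each $y>0$.

Lemma 4 therefore applies with arbitrarily small $y_1$. On compact subsets of $U\setminus J$, the only zeros of $f_n^0$ are eventually the simple zeros $k/n<t_-$. Also $n^{-1}\log|f_n^0|\to h$ off the real axis, and hence in $L^1_{\rm loc}(U)$. By (10), the zeros have limiting density $p$. The $n-j_n-1$ zeros inside $\Gamma_n$, together with $0,\dots,j_n/n$, form the required $X_n^0$.

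**(4)** *If $X_n$ is admissible, then for large $n$ there is no nonzero $F\in\mathcal K$ whose $f$ vanishes on $X_n$.*

Interpolate linearly from $X_n^0$ to $X_n^1=X_n$, and put
$$\mathcal X_n=\{(r,F)\in[0,1]\times\mathcal K^+:\ \|F\|_2=1,\ f\text{ vanishes on }X_n^r\}.$$
Written with divided differences, the $n$ vanishing conditions are linear in $F$ and continuous in $r$. So $\mathcal X_n$ is compact. Since $\dim\mathcal K^+=n+1$, each fibre over $[0,1]$ is the unit sphere of a nonzero complex vector space. A compact space that maps onto an interval with connected fibres is connected. Hence $\mathcal X_n$ is connected.

The subset on which $F/B$ has no zero in $\overline\Omega$ is open. The subset on which it has no zero in $\Omega$ is closed, by Hurwitz's theorem. These subsets coincide for large $n$, since otherwise a subsequence would contradict step (2). By step (3), they are nonempty. They therefore equal $\mathcal X_n$.

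In particular, $(F/B)(\infty)\ne0$ throughout $\mathcal X_n$, which means that $F\notin\mathcal K$.

**(5)** *There is $\varepsilon>0$ such that, for large $n$, $s(T)>0$ for every $\varepsilon$-typical $T$.*

Suppose that, along a subsequence, there are $\varepsilon_n$-typical sets $T_n,T_n'$ with $\varepsilon_n\to0$ and $s(T_n)s(T_n')\le0$. Both $T_n/n$ and $T_n'/n$ are admissible. Linear interpolation between them keeps the points $x_1<\dots<x_n$ real and distinct.

Let $f^{(1)},\dots,f^{(n)}$ correspond under (9) to the rows of $Q$. The determinant $\det[f^{(i)}(x_j)]$ is real, and it passes continuously from $\psi(T_n)$ to $\psi(T_n')$. It therefore vanishes somewhere, contradicting step (4).

Thus, for some $\varepsilon>0$ and all large $n$, the numbers $s(T)$ have a common nonzero sign on the $\varepsilon$-typical sets. By Lemma 2 and $Z_\infty>0$, this sign is positive.

**(6)** By step (5) and Lemma 2, along every convergent sequence in $\mathcal S(\rho,\kappa)$ there is $c>0$ such that, for large $n$,
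$$0\le V_N-Z_N\le V_\infty-Z_\infty\le2e^{-cn}V_\infty\le4e^{-cn}Z_\infty.$$
If the constants could not be chosen uniformly, then for each $j$ there would be a system in the class with $V_\infty-Z_\infty>je^{-n/j}Z_\infty$. For bounded $n$, the ratio $V_\infty/Z_\infty$ is bounded, by (3) and the nonnegativity of the coefficients of Schur polynomials. So $n\to\infty$, and a convergent subsequence gives a contradiction. ∎

## 5. The Analytical Factors Describing the Excess Volume

We now drop the monotonicity assumption. Define
$$\mathcal F_{\rm gain}=\int_0^\pi\Big|\frac d{d\theta}\log|\det(e^{i\theta}I-A)|\Big|\,d\theta,\qquad\mathcal F_{\rm delay}(D)=\frac1{2\pi}\int_0^\pi(D^*-D)\log\cot\frac\theta2\,d\theta,$$
where $D^*$ is the nonincreasing rearrangement of $D$ on $[0,\pi]$.

The first factor is the total variation of a logarithmic Bode magnitude plot. Since $\log\cot(\theta/2)$ is strictly decreasing, the second factor is nonnegative and vanishes exactly when $D$ is nonincreasing.

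**Theorem 3.** Every system, with Gramian $W=\sum_{k\ge0}A^kbb^{\mathsf T}(A^{\mathsf T})^k$, satisfies
$$\operatorname{vol}R_\infty\ge2^n\sqrt{\det W}\;e^{\mathcal F_{\rm gain}/2}.$$
Equality holds if all eigenvalues are nonnegative.

**Theorem 4.** For every convergent sequence with limiting group delay $D$,
$$\liminf_{n\to\infty}\frac1n\log\frac{V_\infty}{Z_\infty}\ge\mathcal F_{\rm delay}(D).\tag{15}$$
Moreover, $(V_\infty/Z_\infty)^{1/n}\to1$ if and only if $D$ is nonincreasing on $[0,\pi]$.

**Proof of Theorem 3.** Let $\varphi=\sum_{r\ge1}\alpha_r\sin r\theta$ be a real trigonometric polynomial with $\max|\varphi|<\pi/2$. Put
$$C_\varphi(z)=\exp\sum_r\alpha_rz^r.$$
Then $C_\varphi(0)=1$ and $\operatorname{Re}C_\varphi>0$ on the circle. So the lower triangular Toeplitz matrix $L_\varphi$ with symbol $C_\varphi$ satisfies the hypotheses of Lemma 5.

For $P=[b,Ab,\dots]$ we have $PL_\varphi P^{\mathsf T}=C_\varphi(A)W$. Hence
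$$\log\frac{(\operatorname{vol}R_\infty)^2}{4^n\det W}\ge\sum_r\alpha_r\operatorname{tr}A^r=\frac2\pi\int_0^\pi\varphi(\theta)\,\frac d{d\theta}\log|\det(e^{i\theta}I-A)|\,d\theta.$$
The supremum over $\varphi$ is $\mathcal F_{\rm gain}$.

For nonnegative eigenvalues, $e^{\mathcal F_{\rm gain}}=\prod_i(1+\lambda_i)/(1-\lambda_i)$ and $V_\infty=Z_\infty$. Equality then follows from (3). ∎

**Proof of Theorem 4.** For constant $D$, (15) follows from $V_\infty\ge Z_\infty$. In steps (1) and (2) we assume that $D$ is nonconstant.

(1) We let the polynomial $\varphi$ of the preceding proof depend on time. Partition $[0,t_+)$ into finitely many intervals. Let $\varphi_t$ be one such polynomial on each interval, and let $\varphi_t=0$ for $t\ge t_+$. Group the indices $k$ according to the interval containing $k/n$. Let $L$ be block diagonal, with the corresponding sections of $L_{\varphi_t}$ as blocks.

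The matrices $L$ are uniformly bounded, and $L+L^{\mathsf T}\succeq\delta I$ for a fixed $\delta>0$. For a large fixed $M$, we can therefore write $L=M(I-Y)$ with $\sup_n\|Y\|<1$. Then
$$\log\det(QLQ^{\mathsf T})=n\log M-\sum_{j\ge1}\frac1j\operatorname{tr}\big((KY)^jK\big).\tag{16}$$
We claim that
$$\frac1n\operatorname{tr}\big((KY)^jK\big)\to\int_0^\infty\!\!\int_{E_t}\big(1-C_{\varphi_t}(e^{i\theta})/M\big)^jd\mu\,dt.\tag{17}$$

Replace $K$ by the band matrix $K_\ell(k,l)=(1-|k-l|/\ell)_+K(k,l)$, which is a contraction. This changes the trace by at most $(j+1)\sqrt n\,\|K-K_\ell\|_{\rm HS}$. By Lemma 1(3), the change divided by $n$ tends to $0$ as $n\to\infty$ and then $\ell\to\infty$.

The entries of $Y$ decay geometrically away from the diagonal, uniformly in $n$. Let $k/n\to t$, where $t$ is not a partition point. By Lemma 1(2), the $k$th diagonal entry of $(K_\ell Y)^jK_\ell$ tends to
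$$\int\chi_{\ell,t}^{\,j+1}\,(1-C_{\varphi_t}/M)^jd\mu,$$
where $\chi_{\ell,t}$ is the Fejér mean of $1_{E_t}$. Sum over $k$, using Lemma 1(1) for the tail, and let $\ell\to\infty$. This proves (17).

The series in (16), divided by $n$, converges uniformly in $n$. Lemma 5 with $P=Q$ now gives
$$\liminf\frac1n\log\frac{V_\infty^2}G\ge\int_0^\infty\!\!\int_{E_t}\log|C_{\varphi_t}|\,d\mu\,dt.\tag{18}$$

(2) For a symmetric set $E$, we have $\int_E\log|C_\varphi|\,d\mu=\int\varphi\,\widetilde{1_E}\,d\mu$, where the tilde denotes the conjugate function. The supremum over $\varphi$ is $\frac\pi2\|\widetilde{1_E}\|_{L^1(\mu)}$.

By the Stein–Weiss theorem [17], the distribution of $|\widetilde{1_E}|$ depends only on $\mu(E)$. We may therefore replace $E$ by the arc $E^*$ of the same measure centred at $0$. For this arc, the conjugate function is nonnegative on $(0,\pi)$. The supremum is approached as $\varphi\to\frac\pi2\operatorname{sgn}\theta$, and it equals $\int_{E^*}\log|\cot(\theta/2)|\,d\mu$.

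The map $t\mapsto1_{E_t}$ is continuous in $L^2$. Refining the partition in (18) thus gives
$$\liminf\frac1n\log\frac{V_\infty^2}G\ge\frac1\pi\int_0^\pi D^*\log\cot\frac\theta2\,d\theta.$$
By (3) and (4), $n^{-1}\log(Z_\infty^2/G)$ is the same integral with $D_n$ in place of $D^*$. This proves (15), and with it the "only if" assertion.

(3) Suppose that $D$ is nonincreasing. Adjoin $k=\lceil\varepsilon n\rceil$ eigenvalues equal to $1/2$, using a companion form, and mark the new system with hats. By (4), for large $n$ it satisfies (5) with a constant depending on $\varepsilon$. Theorem 2 and (3) give
$$\|\hat\psi\|_1=(1+o(1))\,3^{k/2}Z_\infty/\sqrt G.$$

Since $\hat{\mathcal K}\supset\mathcal K$, we can obtain $\hat Q$ from $Q$ by adding $k$ orthonormal rows $Q'$. The Cauchy–Binet formula gives
$$\psi(T)=\sum_{|S|=k,\ S\cap T=\emptyset}\pm\det Q'_S\ \hat\psi(T\cup S),\qquad\sum_S(\det Q'_S)^2=1.$$
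By Cauchy–Schwarz, $\|\psi\|_1\le\binom{n+k}k^{1/2}\|\hat\psi\|_1$. Therefore
$$1\le\frac{V_\infty}{Z_\infty}\le(1+o(1))\,3^{k/2}\binom{n+k}k^{1/2}.$$
Take $n$th roots, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 6. Two Consequences of Theorem 2

Let $x$ be uniformly distributed in $R_\infty$, and let $N(x)$ be the least number of steps needed to reach it from the origin. Then $\mathbb P(N(x)\le N)=V_N/V_\infty$ for $N\ge n$.

### 6.1. The number of switches

**Theorem 5.** There are $C,c>0$, depending only on $\rho$ and $\kappa$, such that the following holds for every system in $\mathcal S(\rho,\kappa)$. With probability at least $1-Ce^{-cn}$, the state $x$ is reached in $N(x)$ steps by an input that has at most $n-1$ sign changes and equals $\pm1$ at all but at most $n$ steps.

**Proof of Theorem 5.** As in step (6) of the proof of Theorem 2, it suffices to treat a convergent sequence. Take $\varepsilon$ from step (5). Let $T$ be $\varepsilon/2$-typical, and put $k=\max T$ and $S=T\setminus\{k\}$. For large $n$, every set $S\cup\{j\}$ with $0\le j\le k$ and $j\notin S$ is $\varepsilon$-typical.

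Consider the functional
$$\Lambda(x)=\frac{\det[(A^ib)_{i\in S},\,x]}{\det[b,\dots,A^{n-1}b]}.$$
It vanishes on $A^jb$ for $j\in S$. For the other $j\le k$, step (5) shows that its sign on $A^jb$ is $\epsilon_j=(-1)^{\#\{i\in S:\,i>j\}}$.

Let $P_T$ consist of the states $\sum_{j\le k}A^jb\,u_j$ with
$$u_j=\epsilon_j\ \ (j\notin T),\qquad|u_j|<1\ \ (j\in S),\qquad0<u_k\le1.$$
Each of these inputs has at most $|S|=n-1$ sign changes. On $P_T$ we have $\Lambda>\max_{R_k}\Lambda$, so $N(x)=k+1$ and the inputs are time-optimal. The same holds on $-P_T$.

The sets $\pm P_T$ are pairwise disjoint. Indeed, $x$ determines $k=N(x)-1$. It determines $u_k$ as the number of least modulus for which $x-u_kA^kb\in R_k$. This last point lies in the relative interior of the facet of $R_k$ generated by $S$, so it determines $S$.

Finally, $\operatorname{vol}(P_T\cup-P_T)=|s(T)|\operatorname{vol}R_n$. Sum over $T$ and apply Lemma 2. ∎

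### 6.2. The distribution of the minimum time

By a theorem of Ferrari and Spohn [6], the GOE Tracy–Widom distribution function is
$$F_{\rm GOE}(\xi)=\det\big(I-\operatorname{Ai}(\xi+v+v')\big)_{L^2(0,\infty)}.$$

**Theorem 6.** Along any sequence of systems in $\mathcal S(\rho,\kappa)$ with $n\to\infty$, and for every real $\xi$,
$$\mathbb P\Big(N(x)\le nD_n(0)+\xi\,\big(n|D_n''(0)|/2\big)^{1/3}\Big)\to F_{\rm GOE}(\xi).$$

Thus almost all of the volume is gained in a window of order $n^{1/3}$ around the zero-frequency delay $nD_n(0)=\sum_i(1+\lambda_i)/(1-\lambda_i)$.

For positive eigenvalues, $Z_N/Z_\infty$ is a distribution function from symmetrized last-passage percolation, where the GOE limit goes back to Baik and Rains [1]. Formula (19) below is of a known type [2]. Theorem 2 is what connects this signed sum to the volume for complex eigenvalues.

**Proof of Theorem 6.** (1) We first show that
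$$Z_N/Z_\infty=\det\big(I-[\beta_{N+1+j+l}]_{j,l\ge0}\big).\tag{19}$$
By continuity, we may assume that the eigenvalues are distinct. Since $B(1/z)=1/B(z)$, the residue theorem gives $\beta_{k+1}=\sum_i\lambda_i^k/B'(\lambda_i)$. The right side of (19) is therefore $\det(I-X)$, where
$$X_{ij}=\frac{\lambda_i^N}{B'(\lambda_i)(1-\lambda_i\lambda_j)}.$$
By Cauchy's determinant formula, the principal minor of $X$ on $S$ is
$$(-1)^{\binom{|S|}2}\prod_{i\in S}\lambda_i^N\prod_{i\in S,\,j\notin S}\frac{1-\lambda_i\lambda_j}{\lambda_i-\lambda_j}.$$
The number of pairs $i\in S$, $j\notin S$ with $i<j$ is $\sum_{i\in S}(n-i)-\binom{|S|}2$. Hence the expansion of $\det(I-X)$ agrees term by term with the right side of (2) divided by $\Phi_{\{1,\dots,n\}}$.

(2) Let $\tau=(n|D_n''(0)|/2)^{1/3}$, which is of order $n^{1/3}$, and write $k=nD_n(0)+v\tau$. In the integral
$$\beta_k=\frac1{2\pi}\int e^{i(n\Theta_n(\zeta)-k\zeta)}d\zeta,$$
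put $\zeta=\omega/\tau$ with $\operatorname{Im}\omega=-1$ and $|\operatorname{Re}\omega|\le\pi\tau$.

We have $\operatorname{Re}i\Theta_n(\theta-iy)=yD_n(\theta)+O(y^3)$, and (5) gives $D_n(\theta)\le D_n(0)-\kappa(1-\cos\theta)$. So the integrand is bounded by $Ce^{-v-c(\operatorname{Re}\omega)^2}$. For bounded $v$ and $\omega$, it equals $e^{-i(\omega^3/3+v\omega)}+o(1)$. Consequently
$$\tau\beta_k=\operatorname{Ai}(v)+o(1)\ \text{ for bounded }v,\qquad|\tau\beta_k|\le Ce^{-v}\ \text{ for all }k.$$

Take $N=\lfloor nD_n(0)+\xi\tau\rfloor$. Each term of the Fredholm series of (19) is a Riemann sum converging to the corresponding term for $F_{\rm GOE}(\xi)$. By Hadamard's inequality, the $r$th term is at most $C_\xi^rr^{r/2}/r!$. Hence $Z_N/Z_\infty\to F_{\rm GOE}(\xi)$. By Theorem 2, $V_N/V_\infty$ has the same limit. ∎

## 7. Conclusions

For large single-input systems with spectral radius bounded below one, the analytical expression gives the asymptotically correct infinite-time volume radius exactly when the limiting group delay is nonincreasing. Under the quantitative condition (5), it also determines the law of the minimum control time up to an exponentially small error.

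The error in Theorem 2 is measured against the infinite-time volume. We do not prove relative accuracy for horizons $N\le(1-\varepsilon)nD(0)$, nor equality in (15) when $D$ fails to be nonincreasing. Unstable, multi-input and continuous-time systems are not treated.

## References

[1] J. Baik, E. M. Rains, Algebraic aspects of increasing subsequences, Duke Math. J. 109 (2001) 1–65; The asymptotics of monotone subsequences of involutions, ibid., 205–281.

[2] E. L. Basor, T. Ehrhardt, Determinant computations for some classes of Toeplitz–Hankel matrices, Oper. Matrices 3 (2009) 167–186.

[3] G. Bennett, Probability inequalities for the sum of independent random variables, J. Amer. Statist. Assoc. 57 (1962) 33–45.

[4] O. Dalin, A. Ovseevich, M. Margaliot, An application of the mean motion problem to time-optimal control, arXiv:2502.13523; On the asymptotic switching density in time-optimal control of linear systems, arXiv:2609.07431.

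[5] A. A. Feldbaum, Optimal processes in systems of automatic control, Avtomat. i Telemekh. 14 (1953) 712–728.

[6] P. L. Ferrari, H. Spohn, A determinantal formula for the GOE Tracy–Widom distribution, J. Phys. A 38 (2005) L557–L561.

[7] S. R. Garcia, J. Mashreghi, W. T. Ross, Introduction to Model Spaces and their Operators, Cambridge University Press, 2016.

[8] S. Haddad, A. Halder, The curious case of integrator reach sets, Part I: Basic theory, arXiv:2102.11423.

[9] S. Haddad, P. Khodary, A. Halder, Exact computation of LTI reach set from integrator reach set with bounded input, arXiv:2309.08222.

[10] L. Hörmander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

[11] R. E. Kalman, Y. C. Ho, K. S. Narendra, Controllability of linear dynamical systems, Contributions to Differential Equations 1 (1963) 189–213.

[12] I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995.

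[13] J. Novak, On the complex asymptotics of the HCIZ and BGW integrals, arXiv:2006.04304.

[14] A. Okounkov, Infinite wedge and random partitions, Selecta Math. 7 (2001) 57–81; Symmetric functions and random partitions, arXiv:math/0309074.

[15] G. C. Shephard, Combinatorial properties of associated zonotopes, Canad. J. Math. 26 (1974) 302–321.

[16] J. Sjöstrand, Singularités analytiques microlocales, Astérisque 95 (1982).

[17] E. M. Stein, G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications, J. Math. Mech. 8 (1959) 263–284.

[18] M. Zhao, Exact volume of zonotopes generated by a matrix pair, arXiv:2004.05530.

[19] M. Zhao, Analytical factors for describing the control ability of linear discrete-time systems, arXiv:2004.07982.

[20] M. Zhao, Analytical expression and deconstruction of the volume of the controllability ellipsoid, arXiv:2004.05528.

[21] M. Zhao, Analytical volume analysis for the finite-time controllable region of the linear discrete-time systems, arXiv:2210.08480.
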